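# A short proof of the uniqueness conditions for coupled canonical polyadic decompositions of third-order tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sørensen and De Lathauwer gave uniqueness conditions for the coupled canonical polyadic decomposition (CPD) of third-order tensors that share one factor matrix. A rank condition on compound matrices fixes the common factor, provided it has rank at least two and no zero column. Further rank conditions on the individual tensors then fix the whole decomposition. When the common factor has full column rank, there is a necessary and sufficient condition. We give a short, self-contained proof of these results. Its main step is a direct proof of Kruskal's permutation lemma, in which one maximal subspace and one vector replace the usual induction and double count. The Cauchy–Binet formula is the only tool needed beyond elementary linear algebra.

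**Key words.** coupled decompositions, canonical polyadic decomposition, uniqueness, permutation lemma, compound matrix

**AMS subject classifications.** 15A23, 15A69

## 1. Introduction

A coupled CPD expresses several tensors as sums of rank-1 terms with one factor matrix $\mathbf C$ in common. The model is used in data fusion and signal processing, where the terms can be interpreted only if the data determine them. Sørensen and De Lathauwer [12] showed that this can happen even if none of the tensors has a unique CPD of its own. Their main result has two stages. A compound matrix condition gives uniqueness of $\mathbf C$ [12, Proposition 4.6], and a rank condition on each tensor then gives overall uniqueness [12, Theorem 4.12]. For $\mathbf C$ of full column rank they characterize uniqueness exactly [12, Theorem 4.15].

The two-stage proof in [12] follows Domanov and De Lathauwer [3] and draws on three outside results:

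1. Kruskal's permutation lemma [6];
2. a lemma passing full column rank from compound matrices of one order to all lower orders, adapted from [3, Lemma 3.6];
3. a uniqueness theorem for a CPD with a known factor [11, Theorem 4.8].

The first carries most of the difficulty. Kruskal's proof was made more accessible in [5, 13], and the shortest version we know is Landsberg's [7], stated for pairwise noncollinear columns. It descends from hyperplanes to points. At each step it counts the columns of two matrices in all the larger subspaces through a given one, compares the two counts, and cancels a factor that depends on the number of these subspaces.

Kruskal's uniqueness theorem also has proofs that avoid the lemma [9, 8, 2, 1, 10]. They work under k-rank hypotheses or the Lovitz–Petrov condition, not under the compound matrix condition. An obstacle to extending the geometric proof to the setting of [3] is described in [2, Remark 3.4].

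The proof below uses none of the three results as a black box. For the permutation lemma, we take a largest subspace that contains too many columns of the competing factor and read off a vector that violates the hypothesis. Grouping the columns outside a subspace by the next larger subspaces is Kruskal's idea. What appears to be new is that one only needs the groups outside a single hyperplane, and these all contribute with the same sign. The double count and the cancellation then disappear, and collinear or zero columns in the competing factor need no separate treatment. The second result is not needed, because adding a rank-1 matrix raises the rank by at most one. The third is proved by comparing two column spaces, an argument for which we claim no novelty.

Section 2 contains the two lemmas on a single CPD. Section 3 derives the uniqueness conditions for the coupled CPD, and section 4 concludes. The block term decompositions of [12, section 5] are not treated.

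### 1.1. Notation

We follow [12]. The columns of $\mathbf A$ are $\mathbf a_1,\mathbf a_2,\dots$, and $\mathbf A_S$ consists of those with index in $S$. The rank of $\mathbf A$ is $r(\mathbf A)$. Its k-rank $k(\mathbf A)$ is the largest $k$ such that any $k$ columns are independent, so $k(\mathbf A)\ge1$ means that no column is zero. The symbols $\circ$, $\otimes$, and $\odot$ stand for the outer, Kronecker, and Khatri–Rao (columnwise Kronecker) products. The compound matrix $C_m(\mathbf A)$ holds the $m\times m$ minors of $\mathbf A$.

We write $\omega(\mathbf w)$ for the number of nonzero entries of $\mathbf w$, and we say that $\mathbf x$ *annihilates* $\mathbf v$ if $\mathbf x^T\mathbf v=0$. The letters $\boldsymbol\Pi$ and $\boldsymbol\Delta$ always denote a permutation matrix and a nonsingular diagonal matrix. Columns are counted with multiplicity. The number of terms is $R\ge2$ throughout, the case of one term being trivial.

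## 2. Canonical polyadic decomposition

A polyadic decomposition (PD) of $\mathcal X\in\mathbb C^{I\times J\times K}$ is an expression

$$\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r \tag{2.1}$$

with factor matrices $\mathbf A$, $\mathbf B$, $\mathbf C$. Zero vectors are allowed. The least possible number of terms is the rank of $\mathcal X$, and a PD of that length is a CPD. The CPD is unique if its terms are determined up to order.

### 2.1. Uniqueness of one factor matrix

The following statement is due to Kruskal [6].

**Lemma 2.1** (permutation lemma). *Let $\mathbf C,\widehat{\mathbf C}\in\mathbb C^{K\times R}$ with $k(\mathbf C)\ge1$. If*

$$\omega(\mathbf C^T\mathbf x)\le\omega(\widehat{\mathbf C}^T\mathbf x)\quad\text{whenever}\quad\omega(\widehat{\mathbf C}^T\mathbf x)\le R-r(\widehat{\mathbf C})+1, \tag{2.2}$$

*then $\widehat{\mathbf C}=\mathbf C\boldsymbol\Pi\boldsymbol\Delta$ for some $\boldsymbol\Pi$ and $\boldsymbol\Delta$.*

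*Proof.* For $Z\subseteq\mathbb C^K$, let $e(Z)$ be the number of columns of $\widehat{\mathbf C}$ in $Z$ minus the number of columns of $\mathbf C$ in $Z$. By (2.2), $\widehat{\mathbf C}^T\mathbf x=\mathbf 0$ implies $\mathbf C^T\mathbf x=\mathbf 0$. Hence $\operatorname{range}(\widehat{\mathbf C})$ contains the columns of both matrices, and $e(\operatorname{range}(\widehat{\mathbf C}))=0$.

We claim that $e(U)\le0$ for every subspace $U$ spanned by columns of $\widehat{\mathbf C}$, including $U=\{\mathbf 0\}$. If not, take such a $U$ of largest dimension with $e(U)>0$. Then $U\ne\operatorname{range}(\widehat{\mathbf C})$. Using columns of $\widehat{\mathbf C}$, choose a basis of $U$ and extend it to a basis of $\operatorname{range}(\widehat{\mathbf C})$. Let $\mathbf x$ annihilate all the basis vectors except the last. Then $\mathbf x$ annihilates $U$, and

$$1\le\omega(\widehat{\mathbf C}^T\mathbf x)\le R-r(\widehat{\mathbf C})+1 .$$

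For each $j$ with $\mathbf x^T\widehat{\mathbf c}_j\ne0$, put $Z_j=(U+\operatorname{span}(\widehat{\mathbf c}_j))\setminus U$. By the maximality of $U$,

$$e(Z_j)=e\big(U+\operatorname{span}(\widehat{\mathbf c}_j)\big)-e(U)<0 .$$

Any two of the sets $Z_j$ are equal or disjoint, so their union $Z$ has $e(Z)<0$. Now $Z$ contains every column of $\widehat{\mathbf C}$ that $\mathbf x$ does not annihilate, while $\mathbf x$ annihilates no vector of $Z$. Therefore $\omega(\widehat{\mathbf C}^T\mathbf x)<\omega(\mathbf C^T\mathbf x)$, contrary to (2.2). This proves the claim.

Taking $U=\{\mathbf 0\}$ shows that $\widehat{\mathbf C}$ has no zero column. Taking $U=\operatorname{span}(\widehat{\mathbf c}_j)$ shows that each such line contains at least as many columns of $\mathbf C$ as of $\widehat{\mathbf C}$. The distinct lines together contain $R$ columns of $\widehat{\mathbf C}$ and at most $R$ columns of $\mathbf C$, so the two numbers agree on every line. ∎

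### 2.2. Uniqueness when one factor matrix is known

Split $\{1,\dots,R\}$ into two sets $S$ and $T$, either of which may be empty, and let $t=\operatorname{card}(T)$. Let $\mathbf P$ be the orthogonal projector with kernel $\operatorname{range}(\mathbf C_S)$, and put $\mathbf D=\mathbf P\mathbf C$. We say that $(\mathbf A,\mathbf B,\mathbf C)$ satisfies the *recovery condition* if, for some splitting,

$$\begin{cases}\mathbf C_S\text{ and }\mathbf B_T\text{ have full column rank},\\ r\big([\mathbf D_T\odot\mathbf A_T,\ \mathbf d_r\otimes\mathbf I_I]\big)=I+t-1\quad\forall r\in T,\end{cases} \tag{2.3}$$

or if the same holds with $(\mathbf A,I)$ and $(\mathbf B,J)$ interchanged. These two alternatives are conditions (4.15b) and (4.15c) of [12], where the next statement is quoted from [11, Theorem 4.8].

**Lemma 2.2.** *Consider the PD of $\mathcal X$ in (2.1). If the recovery condition holds and also $\mathcal X=\sum_{r=1}^R\widehat{\mathbf a}_r\circ\widehat{\mathbf b}_r\circ\mathbf c_r$, then $\widehat{\mathbf a}_r\widehat{\mathbf b}_r^T=\mathbf a_r\mathbf b_r^T$ for every $r$.*

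*Proof.* By symmetry we may assume (2.3). It suffices to treat $r\in T$: once those terms are cancelled, the independence of the columns of $\mathbf C_S$ gives the rest.

Put $\mathbf u_r=\mathbf d_r\otimes\mathbf a_r$ and $\widehat{\mathbf u}_r=\mathbf d_r\otimes\widehat{\mathbf a}_r$. Both lie in $L_r=\operatorname{range}(\mathbf d_r\otimes\mathbf I_I)$. Deleting the column $\mathbf u_r$ from the matrix in (2.3) therefore leaves $I+t-1$ independent columns. Thus, for each $r\in T$,

$$\mathbf d_r\ne\mathbf 0,\quad\text{and the vectors }\mathbf u_s,\ s\in T\setminus\{r\},\text{ are independent modulo }L_r. \tag{2.4}$$

Applying $\mathbf P$ in the third mode of both decompositions gives

$$\sum_{r\in T}\mathbf u_r\mathbf b_r^T=\sum_{r\in T}\widehat{\mathbf u}_r\widehat{\mathbf b}_r^T. \tag{2.5}$$

For $t\le1$ we are done, because $\mathbf d_r\neq\mathbf 0$.

Let $t\ge2$. Using (2.4) for two values of $r$ shows that the $\mathbf u_r$, $r\in T$, are independent. The left side of (2.5) then has rank $t$, so the $t$ vectors $\widehat{\mathbf u}_r$ span the same space as the $\mathbf u_r$. Since $\widehat{\mathbf u}_r\in L_r$, (2.4) forces $\widehat{\mathbf u}_r=\lambda_r\mathbf u_r$ for a scalar $\lambda_r$, that is, $\widehat{\mathbf a}_r=\lambda_r\mathbf a_r$. Substitution in (2.5) gives $\mathbf b_r=\lambda_r\widehat{\mathbf b}_r$. ∎

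The next proposition is not used in the main proof. It supplies the generic bound of [12, Theorem 4.11], which also originates in [11].

**Proposition 2.3.** *Let $V=\max(I,J)$ and $W=\min(I,J)$. The recovery condition holds for generic $\mathbf A$, $\mathbf B$, $\mathbf C$ if*

$$\begin{cases}RW\le V(W-1)+W(K-1)+1&\text{when }V<R,\\ R\le(K-1)W+1&\text{when }V\ge R.\end{cases} \tag{2.6}$$

*Proof.* We may assume $I=W$ and $J=V$. Fix a set $T$ with $t=\min(V,R)$ elements, so that $\mathbf B_T$ generically has full column rank. The kernel of $\mathbf P\otimes\mathbf I_I$ is the range of $\mathbf C_S\otimes\mathbf I_I$. Hence the rest of (2.3) holds if, for every $r\in T$, the matrix

$$\big[\mathbf C_{S\cup\{r\}}\otimes\mathbf I_I,\ \ \mathbf C_{T\setminus\{r\}}\odot\mathbf A_{T\setminus\{r\}}\big]$$

has full column rank. It has $(R-t+1)W+t-1$ columns, and (2.6) says exactly that this does not exceed the number $KW$ of rows. We can therefore choose the columns of $\mathbf A$ and $\mathbf C$ among the standard unit vectors so that its columns are distinct standard unit vectors. Some maximal minor is thus a nonzero polynomial in the entries of $\mathbf A$ and $\mathbf C$, and it is generically nonzero. ∎

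## 3. Results for coupled CPD

Subsection 3.1 sets up the model, and subsection 3.2 gives a necessary condition. Subsection 3.3 deals with the common factor matrix and subsection 3.4 with the overall decomposition. Table 1 relates the statements to those of [12].

**Table 1.** *Where the results of [12] are proved.*

| Result in [12] | Subject | Proved in |
|---|---|---|
| Prop. 4.6 | common factor | Prop. 3.3 |
| Thm. 4.12 | overall uniqueness | Thm. 3.4(a), (b) |
| Prop. 4.10, Thm. 4.11 | one CPD is unique | Thm. 3.4(c), Prop. 2.3 |
| Prop. 4.9, Thm. 4.15 | exact condition when $r(\mathbf C)=R$ | Thm. 3.5 |
| Cors. 4.7, 4.8, 4.13, 4.14 | sufficient conditions when $r(\mathbf C)=R$ | Cor. 3.6 |

### 3.1. Definitions and notation

A coupled PD of the tensors $\mathcal X^{(n)}\in\mathbb C^{I_n\times J_n\times K}$ has the form

$$\mathcal X^{(n)}=\sum_{r=1}^R\mathbf a_r^{(n)}\circ\mathbf b_r^{(n)}\circ\mathbf c_r,\qquad n\in\{1,\dots,N\}, \tag{3.1}$$

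with factor matrices $\mathbf A^{(n)}$, $\mathbf B^{(n)}$ and common factor $\mathbf C$. Its $r$th *coupled term* is the $N$-tuple of $r$th summands. The least possible number of coupled terms is the *coupled rank*, and a coupled PD of that length is a *coupled CPD*. The coupled CPD is *unique* if its coupled terms are determined up to order. The matrix $\mathbf C$ is *unique* if every $R$-term coupled PD of the same tensors has a common factor of the form $\mathbf C\boldsymbol\Pi\boldsymbol\Delta$.

For $\mathbf w\in\mathbb C^R$, define

$$\mathbf E^{(n)}(\mathbf w)=\sum_{r=1}^Rw_r\,\mathbf a_r^{(n)}\mathbf b_r^{(n)T},\qquad\rho(\mathbf w)=\max_n\,r\big(\mathbf E^{(n)}(\mathbf w)\big).$$

For $2\le m\le R$, consider the condition

$$\omega(\mathbf w)\ge m\ \Longrightarrow\ \rho(\mathbf w)\ge m\qquad\forall\,\mathbf w\in\mathbb C^R. \tag{$\mathrm U_m$}$$

For $N=1$ this is the condition of the same name in [3], which goes back to [5] for $m=2$. Condition $(\mathrm U_2)$ is condition (4.19) of [12].

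Finally, let $\mathbf G^{(m)}$ be the vertical stack of the matrices $C_m(\mathbf A^{(n)})\odot C_m(\mathbf B^{(n)})$ over all $n$ with $\min(I_n,J_n)\ge m$. It has $\binom Rm$ columns.

### 3.2. A necessary condition

The following argument is the standard one; compare [5] and [12, Proposition 4.5].

**Proposition 3.1.** *Consider the coupled PD in (3.1). If $\mathbf C$ has full column rank and is unique, then $(\mathrm U_2)$ holds.*

*Proof.* Suppose that $\omega(\mathbf w)\ge2$ and $\rho(\mathbf w)\le1$. After reordering and scaling, $w_1=1$ and $w_2\ne0$. Write $\mathbf E^{(n)}(\mathbf w)=\widehat{\mathbf a}^{(n)}\widehat{\mathbf b}^{(n)T}$. Then

$$\mathcal X^{(n)}=\widehat{\mathbf a}^{(n)}\circ\widehat{\mathbf b}^{(n)}\circ\mathbf c_1+\sum_{r=2}^R\mathbf a_r^{(n)}\circ\mathbf b_r^{(n)}\circ(\mathbf c_r-w_r\mathbf c_1)$$

for all $n$. The column $\mathbf c_2-w_2\mathbf c_1$ is not a multiple of any column of $\mathbf C$, so $\mathbf C$ is not unique. ∎

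### 3.3. Uniqueness conditions for the common factor matrix

Compound matrices enter only through part (i) of the next lemma, and only in one order. For $N=1$, both implications are known [3, section 3].

**Lemma 3.2.** *Let $2\le m\le R$.*

(i) *If $\mathbf G^{(m)}$ has full column rank, then $(\mathrm U_m)$ holds.*

(ii) *If $(\mathrm U_m)$ holds, then $\rho(\mathbf w)\ge\min(\omega(\mathbf w),m)$ for all $\mathbf w\in\mathbb C^R$.*

*Proof.* (i) By the Cauchy–Binet formula [4], the minor of $\mathbf E^{(n)}(\mathbf w)$ on sets $\alpha$ and $\beta$ of $m$ rows and $m$ columns is

$$\sum_{\operatorname{card}(\tau)=m}\det\mathbf A^{(n)}(\alpha,\tau)\,\det\mathbf B^{(n)}(\beta,\tau)\prod_{r\in\tau}w_r .$$

These minors are the entries of $\mathbf G^{(m)}\mathbf p$, where $\mathbf p$ lists the products $\prod_{r\in\tau}w_r$. If $\omega(\mathbf w)\ge m$, then $\mathbf p\ne\mathbf 0$, so some minor is nonzero.

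(ii) Only the case $\omega(\mathbf w)=k<m$ needs proof. Change $m-k$ zero entries of $\mathbf w$ to $1$. The resulting vector has $\rho\ge m$, and each change raises $\rho$ by at most one. Hence $\rho(\mathbf w)\ge k$. ∎

**Proposition 3.3.** *Consider the coupled PD in (3.1), with $k(\mathbf C)\ge1$ and $r(\mathbf C)\ge2$. Put $m=R-r(\mathbf C)+2$. If $\mathbf G^{(m)}$ has full column rank, or more generally if $(\mathrm U_m)$ holds, then the coupled rank is $R$ and $\mathbf C$ is unique.*

The assumption $r(\mathbf C)\ge2$ just says that $m\le R$. It is implicit in [12], since $\mathbf G^{(m)}$ is otherwise undefined.

*Proof.* Take any coupled PD of the same tensors with at most $R$ terms. Append zero columns so that its factors $\widehat{\mathbf A}^{(n)}$, $\widehat{\mathbf B}^{(n)}$, $\widehat{\mathbf C}$ have exactly $R$ columns. Contracting the third mode with $\mathbf x\in\mathbb C^K$ gives

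$$\mathbf E^{(n)}(\mathbf C^T\mathbf x)=\sum_{r=1}^R(\widehat{\mathbf c}_r^T\mathbf x)\,\widehat{\mathbf a}_r^{(n)}\widehat{\mathbf b}_r^{(n)T}.$$

The right side has rank at most $\omega(\widehat{\mathbf C}^T\mathbf x)$, so by Lemma 3.2,

$$\min\big(\omega(\mathbf C^T\mathbf x),m\big)\le\omega(\widehat{\mathbf C}^T\mathbf x). \tag{3.2}$$

In particular $\ker(\widehat{\mathbf C}^T)\subseteq\ker(\mathbf C^T)$, whence $R-r(\widehat{\mathbf C})+1<m$. Thus (3.2) implies (2.2), and Lemma 2.1 gives $\widehat{\mathbf C}=\mathbf C\boldsymbol\Pi\boldsymbol\Delta$. This matrix has no zero column, so no column was appended. ∎

### 3.4. Overall uniqueness conditions for coupled CPD

We now obtain the main theorem. The splitting in (2.3), and the choice between $\mathbf A^{(n)}$ and $\mathbf B^{(n)}$, may depend on $n$.

**Theorem 3.4.** *Consider the coupled PD in (3.1). Suppose that $(\mathbf A^{(n)},\mathbf B^{(n)},\mathbf C)$ satisfies the recovery condition for every $n$, and that at least one of the following holds:*

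(a) *$k(\mathbf C)\ge2$ and $\mathbf C$ is unique;*

(b) *$k(\mathbf C)\ge1$, $r(\mathbf C)\ge2$, and, for $m=R-r(\mathbf C)+2$, either $\mathbf G^{(m)}$ has full column rank or, more generally, $(\mathrm U_m)$ holds;*

(c) *some $\mathcal X^{(p)}$ has rank $R$ and a unique CPD.*

*Then the coupled rank is $R$ and the coupled CPD is unique.*

*Proof.* We first check that in each case the coupled rank is $R$ and $\mathbf C$ is unique. In case (a), a shorter coupled PD could be brought to length $R$ by splitting terms into halves, as in [7]. Its common factor would then have two equal columns, which $\mathbf C\boldsymbol\Pi\boldsymbol\Delta$ does not. Case (b) is Proposition 3.3. In case (c), every coupled PD contains a PD of $\mathcal X^{(p)}$ with the same length and the same third factor.

Now take any $R$-term coupled PD. After reordering its terms and absorbing $\boldsymbol\Delta$ into the matrices $\widehat{\mathbf A}^{(n)}$, its common factor is $\mathbf C$. Lemma 2.2, applied to each $\mathcal X^{(n)}$, shows that its coupled terms are those of (3.1). ∎

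If $\mathbf C$ has full column rank, then the recovery condition holds with $T=\emptyset$, and $m=2$. The sufficient condition is then also necessary.

**Theorem 3.5.** *Consider the coupled PD in (3.1), and assume that $\mathbf C$ has full column rank. The following are equivalent:*

(i) *for every $\mathbf w$ with $\omega(\mathbf w)\ge2$, some $\mathbf E^{(n)}(\mathbf w)$ has rank at least $2$;*

(ii) *the coupled rank is $R$ and the coupled CPD is unique;*

(iii) *the coupled rank is $R$ and $\mathbf C$ is unique.*

*Proof.* Statement (i) is $(\mathrm U_2)$, so it implies (ii) by Theorem 3.4(b). Under (ii), no coupled term is zero, and so each determines its vector $\mathbf c_r$ up to scale. This gives (iii). Proposition 3.1 shows that (iii) implies (i). ∎

**Corollary 3.6.** *Consider the coupled PD in (3.1), and assume that $\mathbf C$ has full column rank. The three statements of Theorem 3.5 hold under either of the following conditions:*

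(a) *$\mathbf G^{(2)}$ has full column rank;*

(b) *for all $r\ne s$ there is an $n$ such that $\mathbf A^{(n)}$ has full column rank and $\mathbf b_r^{(n)},\mathbf b_s^{(n)}$ are independent.*

*Proof.* Case (a) follows from Lemma 3.2(i). In case (b), let $w_rw_s\ne0$ with $r\ne s$, and take the corresponding $n$. Then $r(\mathbf E^{(n)}(\mathbf w))=r(\mathbf B^{(n)}\operatorname{diag}(\mathbf w))\ge2$. ∎

## 4. Conclusion

The uniqueness conditions of [12] for the coupled CPD of third-order tensors follow from three short arguments. The compound matrix condition yields the weight inequality (3.2). A maximal subspace turns this inequality into uniqueness of the common factor. Under the recovery condition, a comparison of column spaces then determines the remaining factors.

The coupling plays a role only in the maximum over $n$ that defines $\rho$. Taking $N=1$ therefore also gives a short proof of the one-factor criterion of Domanov and De Lathauwer [3, Proposition 4.3].
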